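\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\dd{\,\mathrm{d}}
\def\eps{\varepsilon}
\def\poly{\mathrm{poly}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\vecop}{vec}

\begin{document}

\title{\bf\large The Computational Boundary of Omnibus\\ Goodness-of-Fit Testing on Stiefel Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we study the computing time needed by any omnibus test of fit for the Fisher-Bingham family on the Stiefel manifold $V_{d,p}$. Let the spectrum of the quadratic parameter lie in $[0,\omega/2]$, and put $r=(\omega-d+p)_+$ and $\chi=\min(p,r)\,r^2/\omega$. For both simple and composite hypotheses, we construct tests that run in polynomial time multiplied by $e^{O(\chi)}$. Under the randomized gap exponential time hypothesis, the order of this exponent is optimal throughout the critical range $r\le\sqrt\omega$. In particular, if $p/d$ tends to a limit in $(0,1)$, polynomial-time testing is possible up to $\omega=d-p+O((d\log d)^{1/3})$ and no further. Beyond $d-p+d^{1/3+\eps}$, it is NP-hard even to decide whether the data come from the family at all. Both directions are derived from the log-concavity of the hypergeometric function ${}_0F_1$ of matrix argument.
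\end{abstract}

\section{Introduction}

Statistical models for orthonormal frames are usually specified only up to a normalizing constant. The main example is the Fisher-Bingham family, whose log-densities are the quadratic functions on the Stiefel manifold $V_{d,p}=\{x\in\R^{d\times p}:x'x=I_p\}$. Checking such a model against data is therefore a computational problem as well as a statistical one.

Edelmann and Richards \cite{ER} recently introduced tests for this family that are based on characteristic functions and are consistent against all alternatives. They point out two obstacles to using these tests: the evaluation of normalizing constants, and simulation from the null distribution when $d$ and $p$ are large. Their composite test is developed for the matrix Fisher subfamily. This raises the question of when the two obstacles can be overcome, and whether a different omnibus test could avoid them.

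Numerical methods for the two tasks are given in \cite{Hoff,KE,KPW}. Polynomial-time samplers are known for the Bingham distribution on the sphere \cite{GLLR,Power}, and mixing bounds on Stiefel manifolds appear in \cite{Geo}. Tractable and NP-hard regimes for maximizing a quadratic function on $V_{d,p}$ are found in \cite{TKLL}. The closest earlier results concern the Ising model. There, sampling is easy when the spectrum of the interaction has width less than one \cite{BB,EKZ} and NP-hard for any fixed larger width \cite{GKK}, as conjectured in \cite{Kun}. Hardness and computational phase transitions for testing a given discrete spin model were established in \cite{BBCSV,BCSV}.

In this article, we show that the cost of omnibus testing is governed by one explicit quantity $\chi$. The transition occurs when the spectral width of the quadratic parameter reaches $(d-p)/2$. We determine the size of the window in which it takes place, and the order of the logarithm of the optimal running time inside that window. The lower bounds hold for every test, with any number of observations. They also hold for the composite hypothesis, where the test is given no parameter.

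Our starting point is the observation in \cite{ER} that a Gaussian weight matched to the quadratic parameter reduces Fisher-Bingham integrals to values of ${}_0F_1$. This is closely related to the Gaussian decoupling used for spin systems in \cite{BB}. We deduce from an integral of Kaneko \cite{Kaneko} that ${}_0F_1$ is log-concave, and obtain two-sided bounds on its logarithmic gradient. One side shows that the decoupled density is within a factor $e^{1+\chi}$ of a log-concave function. The two sides together show that, in the critical range, it can encode a constant multiple of $\chi$ binary variables.

The article is organized as follows. Section~\ref{sec:main} states the main results, and Section~\ref{sec:special} treats special cases. Section~\ref{sec:fisher} contains the required properties of ${}_0F_1$. The tests are constructed in Section~\ref{sec:mc}, the lower bound is described in Section~\ref{sec:lower}, and Section~\ref{sec:disc} lists open questions. The proofs not given in the text are in the Supplementary Material that follows it.

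\paragraph{Notation.} Throughout, $1\le p<d$ and $\nu=d-p$, and $\eta$ is the uniform distribution on $V_{d,p}$. We identify a $d\times p$ matrix $x$ with $\vecop(x)$, and write $\langle x,y\rangle=\tr(x'y)$ and $|x|^2=\langle x,x\rangle$. The operator norm is $\|\cdot\|$, the positive semidefinite order is $\preceq$, and $E_{ij}$ are the matrix units. Algorithms are randomized. Real numbers are read and produced to as many digits as required, and we suppress rounding errors in the customary way. The accuracy of a sampler is measured in total variation.

\section{The computational cost of goodness-of-fit testing}\label{sec:main}

Let $\vartheta=(A,B)$, where $A\in\R^{d\times p}$ and $B\in\R^{dp\times dp}$ is symmetric. The Fisher-Bingham distribution is
$$
P_\vartheta(\mathrm{d}x)=\Psi(A,B)^{-1}e^{Q_\vartheta(x)}\eta(\mathrm{d}x),\qquad Q_\vartheta(x)=\langle A,x\rangle+\langle x,Bx\rangle .
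$$
Adding $\Lambda\otimes I_d$ to $B$, with $\Lambda$ symmetric, does not change $P_\vartheta$. Thus every such distribution has, for some positive integers $\omega$ and $L$, a parameter in
$$
\Theta=\{(A,B):\ \|A\|\le L,\ \ 0\preceq 2B\preceq\omega I_{dp}\}.
$$

Let $\varphi_P$ be the characteristic function of $P$, let $Y\sim N(0,I_{dp}/p)$, and define
\begin{equation}\label{eq:D}
D(P,P')=\E|\varphi_P(Y)-\varphi_{P'}(Y)|^2=e^{-1}\sum_{k\ge1}\frac{|\E_PX^{\otimes k}-\E_{P'}X^{\otimes k}|^2}{k!\,p^k}.
\end{equation}
The series comes from expanding the kernel $e^{-|x-y|^2/2p}=e^{-1+\langle x,y\rangle/p}$. If $P_n$ is the empirical distribution of a random sample $X_1,\dots,X_n$ from $P$, then $D(P_n,P_\vartheta)$ is the statistic of \cite{ER} with weight matrix $I_{dp}/p$. The function $\sqrt D$ is a metric, it is at most twice the total variation distance, and $\E D(P_n,P)\le1/n$.

For $0<\delta<1$ we consider two problems. In each, the test may request as many observations as it wishes, and both error probabilities must be at most $1/3$.
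\begin{itemize}
\item[(T.1)] Given $\vartheta\in\Theta$, test $P=P_\vartheta$ against $D(P,P_\vartheta)\ge\delta$.
\item[(T.2)] Test $P\in\{P_\vartheta:\vartheta\in\Theta\}$ against $\inf_{\vartheta\in\Theta}D(P,P_\vartheta)\ge\delta$.
\end{itemize}
With unlimited computation, $O(1/\delta)$ observations suffice for (T.1) in every dimension. To describe the time that is needed, write $\poly$ for $(d\omega L/\delta)^{O(1)}$ and set
\begin{equation}\label{eq:chi}
r=(\omega-\nu)_+,\qquad \chi=\min(p,r)\,\frac{r^2}{\omega},\qquad \chi_*=\min\big(\chi,\,p,\,\sqrt\omega,\,\sqrt d\,\big).
\end{equation}
In the \emph{critical range} $r\le\sqrt\omega$, the quantities $\chi$ and $\chi_*$ agree up to a factor of two.

\begin{theorem}\label{th:upper}
Problems (T.1) and (T.2) can be solved in time $\poly\cdot e^{O(\chi)}$, and also in time $\poly^{p^2}$. The tests for (T.1) use $O(1/\delta)$ observations.
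\end{theorem}

For the converse we use the randomized gap exponential time hypothesis \cite{Dinur,MR}:
\begin{itemize}
\item[(H)] For some $c,c'>0$, no randomized algorithm distinguishes in time $O(2^{cm})$ between satisfiable 3-CNF formulas with $m$ clauses and those in which every assignment violates at least $c'm$ clauses.
\end{itemize}
Asymptotic statements refer to sequences $p=p(d)$ and $\omega=\omega(d)\le d^{O(1)}$ that are computable in time $d^{O(1)}$.

\begin{theorem}\label{th:lower}
Let $L=d^2$. Take $\delta=d^{-2}$ in (T.1), and $\delta=(d\omega)^{-C}$ in (T.2) for a sufficiently large absolute constant $C$. The following statements hold for each of the two problems.
\begin{enumerate}
\item[(i)] Assume (H), and let $\chi_*/\log d\to\infty$. Then no test runs in time $d^{O(1)}$. If also $\chi_*(d+1)=O(\chi_*(d))$, then for some $c>0$ no test runs in time $O(e^{c\chi_*})$.
\item[(ii)] If $\min(p,\chi)\ge d^a$ for some $a>0$ and all large $d$, then no test runs in time $d^{O(1)}$ unless $\mathrm{NP}=\mathrm{RP}$.
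\end{enumerate}
\end{theorem}

Part (ii) does not use (H). It is complemented by Theorem~\ref{th:upper}, which gives the time $\exp(d^{o(1)})$ whenever $\min(p,\chi)\le d^{o(1)}$. Since $\omega>\nu$ when $\chi>0$, the two theorems also locate the boundary of polynomial time.

\begin{corollary}\label{cor:iff}
Assume (H), and let $p/\log d\to\infty$ and $(d-p)/\log^2d\to\infty$. Then (T.1) and (T.2) are solvable in time $\poly$ if $\chi/\log d$ is bounded, and neither is if $\chi/\log d\to\infty$.
\end{corollary}

\section{Special cases}\label{sec:special}

In this section, optimality is understood under (H).

\subsection{Frames of proportional size}

Let $p/d$ tend to a limit in $(0,1)$. Then $\chi\asymp r^3/d$ for $r\le d$, and the boundary of polynomial time is
$$
\omega=d-p+O\big((d\log d)^{1/3}\big).
$$
For $\omega=d-p+\lfloor d^{\,b}\rfloor$ with $1/3<b\le1/2$, both problems are NP-hard, and their optimal running time is $\exp(\Theta(d^{\,3b-1}))$ in the sense of Theorems~\ref{th:upper} and~\ref{th:lower}.

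\subsection{Thin frames}

For fixed $p$, and so on every hypersphere, both problems are solvable in time $\poly$ for all $\omega$. If $p/\log d\to\infty$ and $p\le d^{1/3}$, the boundary is $\omega=d-p+O(\sqrt{d\log d/p}\,)$.

\subsection{The rotation group}

On $SO(d)\simeq V_{d,d-1}$ we have $\chi\asymp\omega^2$ for $2\le\omega\le d$. Testing takes polynomial time if $\omega=O(\sqrt{\log d})$, and does not if $\omega/\log^2d\to\infty$. It is NP-hard as soon as $\omega\ge d^a$ for some $a>0$.

\section{The matrix Fisher distribution}\label{sec:fisher}

Write $\mathrm{MF}(h)=P_{(h,0)}$ for the matrix Fisher distribution. For a $p\times p$ matrix $S\succeq0$, put
$$
\ell(S)=\ell_{d,p}(S)=\log{}_0F_1(\tfrac12d;\tfrac14S),\qquad f(h)=\ell(h'h)=\log\Psi(h,0);
$$
see \cite[p.~31]{Chikuse} for the last equality.

\begin{proposition}\label{pr:concave}
The function $\ell$ is concave on $\{S\succeq0\}$. It can be evaluated with error $2^{-b}$ in time polynomial in $d$, $\|S\|$ and $b$.
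\end{proposition}

Concavity and the unit length of the columns lead to the following bounds, on which both main theorems rest.

\begin{proposition}\label{pr:q}
Let $h'h=\diag(s_1,\dots,s_p)$ and $q_i=2\,\partial\ell/\partial s_i$. Then $q_i\ge0$, the mean of $\mathrm{MF}(h)$ is $h\diag(q_1,\dots,q_p)$, and
\begin{equation}\label{eq:q}
\frac12\sum_{j\ne i}\min(q_i,q_j)\ \le\ 1-\nu q_i-s_iq_i^2\ \le\ \sum_{j=1}^p\min(q_i,q_j).
\end{equation}
In particular, $q_i\le\min(1,s_i^{-1/2})$ and $0\preceq\nabla\ell\preceq\frac12I_p$.
\end{proposition}

The left inequality in \eqref{eq:q} shows that at most $2r+1$ of the $q_i$ can exceed $1/\omega$. Each of these contributes at most $r^2/\omega$ to the failure of concavity of $f(h)-|h|^2/2\omega$, which explains the form of $\chi$.

\begin{theorem}\label{th:envelope}
The function $J(h)=\sup_{S\succeq h'h}\{\ell(S)-\tr S/2\omega\}$ is concave on $\R^{d\times p}$, and
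$$
0\le J(h)+\frac{|h|^2}{2\omega}-f(h)\le\max(1,\chi).
$$
\end{theorem}

We shall also need the following auxiliary fact.

\begin{proposition}\label{pr:MF}
One can sample from $\mathrm{MF}(h)$ with accuracy $\delta$ in time polynomial in $d$, $\|h\|$ and $1/\delta$.
\end{proposition}

\section{Monte Carlo tests}\label{sec:mc}

\subsection{Testing simple hypotheses}\label{sec:simple}

\begin{proposition}\label{pr:sample}
For $\vartheta\in\Theta$, one can sample from $P_\vartheta$ with accuracy $\delta$, and estimate $\Psi(A,B)$ to relative error $\delta$ with probability $1-\delta$, within either of the time bounds of Theorem~\ref{th:upper}.
\end{proposition}

Take $n=\lceil600/\delta\rceil$ observations. Simulate $n$ points from $P_\vartheta$ with accuracy $1/(100n)$, let $P_n^*$ be their empirical distribution, and reject if $D(P_n,P_n^*)>\delta/4$. The statistic is a sum of $O(n^2)$ kernel values.

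By Markov's inequality, $D(P_n,P)$ and $D(P_n^*,P_\vartheta)$ are both at most $\delta/25$ with probability at least $0.9$. On this event the test accepts if $D(P,P_\vartheta)\le\delta/100$ and rejects if $D(P,P_\vartheta)\ge\delta$. This proves Theorem~\ref{th:upper} for (T.1).

\subsection{Testing composite hypotheses}\label{sec:comp}

We estimate the parameter through integration by parts, as in score matching and Stein's method on manifolds \cite{MKL,XM}. Let $\partial_{ab}$ denote differentiation along left multiplication by rotations of the $(a,b)$ coordinate plane, and set
$$
\mathcal S_n(\vartheta)=\max_{a<b}\ \max_F\Big|\frac1n\sum_{i=1}^n\big(\partial_{ab}F+F\,\partial_{ab}Q_\vartheta\big)(X_i)\Big|,
$$
where $F$ runs over the monomials of degree at most two. This is a convex function of $\vartheta$ that involves no normalizing constant.

\begin{proposition}\label{pr:stein}
There is an $M=(d\omega L)^{O(1)}$ with the following property. Let $\vartheta'\in\Theta$, $D(P,P_{\vartheta'})\le\tau^2$ and $n\ge\tau^{-2}$. Then, with probability at least $0.99$,
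$$
\mathcal S_n(\vartheta')\le M\tau\qquad\text{and}\qquad D(P_\vartheta,P_{\vartheta'})\le M(\mathcal S_n(\vartheta)+\tau)\quad\text{for all }\vartheta\in\Theta .
$$
\end{proposition}

\paragraph{From simple to composite tests.} Choose $\tau$ with $M(M+2)\tau=\delta/100$. By convex programming, find a $\widehat\vartheta\in\Theta$ that minimizes $\mathcal S_n$ to within $\tau$. Then apply the test of Section~\ref{sec:simple} to $\widehat\vartheta$ and fresh observations. Under the null hypothesis, $D(P,P_{\widehat\vartheta})\le\delta/100$ with probability at least $0.99$. Under the alternative, $D(P,P_{\widehat\vartheta})\ge\delta$ always. This completes the proof of Theorem~\ref{th:upper}.

\paragraph{From composite to simple tests.} Given $\vartheta$ and $\delta$, choose $\tau=1/\poly$ with $\tau+\sqrt{M(M+1)\tau}<\sqrt\delta$. Run a test for (T.2) with separation $\tau^2$, repeated so that its errors are below $0.1$. Reject if this test rejects or if $\mathcal S_n(\vartheta)>M\tau$.

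If $P=P_\vartheta$, we accept with probability at least $0.89$. Now let $D(P,P_\vartheta)\ge\delta$. Either $P$ is an alternative for the composite test, or $D(P,P_{\vartheta'})\le\tau^2$ for some $\vartheta'\in\Theta$. In the second case, Proposition~\ref{pr:stein} and the triangle inequality force $\mathcal S_n(\vartheta)>M\tau$ with probability at least $0.99$. Hence it suffices to prove Theorem~\ref{th:lower} for (T.1).

\section{The lower bound}\label{sec:lower}

Let $\ind(G)$ be the independence number of a graph $G$. For constants $\Delta$ and $0<\zeta<1$, consider the following problem.
\begin{itemize}
\item[(IS)] Given a graph $G$ with $N$ vertices and degrees at most $\Delta$, and a number $0\le j\le N$, distinguish the \emph{low} case $\ind(G)\le j-\zeta N$ from the \emph{high} case $\ind(G)\ge j+\zeta N$.
\end{itemize}
By the linear-size reductions of \cite{PY} and the PCP theorem \cite{ALMSS}, we may fix $\Delta$ and $\zeta$ so that (IS) is NP-hard and, under (H), cannot be solved in time $O(e^{c_0N})$ for some $c_0>0$.

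\begin{theorem}\label{th:reduction}
There is a constant $C_0$ with the following property. Let $0<\eps\le10^{-4}$ and $\chi_*\ge C_0N\eps^{-9}$. If (T.1) with $L=d^2$ and $\delta=d^{-2}$ can be solved in time $T$, then (IS) on $N$ vertices can be solved in time $(dTe^{\eps N})^{O(1)}$.
\end{theorem}

Two ideas in the proof come from spin systems: the weak coupling of bimodal components \cite{GKK}, and the competition between a hard instance and a known state from which data can be simulated \cite{BBCSV}. Here the components are blocks of columns of a single frame. The exact order in Theorem~\ref{th:lower} is possible because each block is given a barrier of only constant height. The simulation must then reproduce a positive fraction of excited blocks, and we achieve this with a truncated rejection sampler. The resulting alternatives are mixtures of matrix Fisher distributions, and they differ from the null distribution already in their mean.

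\section{Discussion and outlook}\label{sec:disc}

We have shown that the two obstacles noted in \cite{ER} can be removed, for the full Fisher-Bingham family, when $\chi=O(\log d)$ or $p$ is bounded. Under the assumptions of Corollary~\ref{cor:iff}, no choice of statistic or calibration removes them when $\chi/\log d\to\infty$.

The results concern the worst case over $\Theta$. They give no lower bound for the subfamilies in which $A=0$ or $B$ is a Kronecker product, and we have not optimized the polynomial factors. When $r$ is much larger than $\sqrt\omega$, our upper and lower exponents differ. In particular, on $SO(d)$ the boundary of polynomial time is located only between $\omega\asymp\sqrt{\log d}$ and $\omega\asymp\log^2d$.

\appendix
\section*{Supplementary Material}

We use the following standard result \cite{AK,LV}. Let $U$ be a concave, $R$-Lipschitz function on a ball in $\R^k$ whose radius lies in $[1/R,R]$. Given an evaluation oracle for $U$, one can sample from the density proportional to $e^U$ with accuracy $\delta$, and estimate $\int e^U$ to relative error $\delta$ with probability $1-\delta$, in time polynomial in $k$, $R$ and $1/\delta$.

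\section{Proofs for Section~\ref{sec:fisher}}

\begin{proof}[Proof of Proposition~\ref{pr:concave}]
For integers $m\ge0$, let $K_m(S)={}_1F_1(-m;\frac12d;-S)$. In terms of zonal polynomials,
\begin{equation}\label{eq:zonal}
K_m(S)=\sum_{k\ge0}\sum_{|\kappa|=k}b_\kappa(m)\frac{C_\kappa(S)}{(d/2)_\kappa\,k!},\qquad b_\kappa(m)=\prod_{(i,j)\in\kappa}\Big(m+\frac{i-1}2-j+1\Big).
\end{equation}
Kaneko's integral \cite{Kaneko}, in its confluent form with Vandermonde exponent four (see also \cite[Section 13.2]{Forrester}), states that
\begin{equation}\label{eq:kaneko}
K_m(S)=c\int_{0<y_1<\dots<y_m}\ \prod_{a<b}(y_b-y_a)^4\prod_{a=1}^m y_a^{\nu}e^{-2y_a}\det(y_aI_p+S)\dd y ,
\end{equation}
where $c$ is fixed by $K_m(0)=1$. The integrand is jointly log-concave in $(y,S)$ on a convex set. By Pr\'ekopa's theorem \cite{Prekopa}, $K_m$ is log-concave.

For $m\ge1$ we have $0\le b_\kappa(m)\le(m+p)^k$, because $b_\kappa(m)=0$ if $\kappa_1>m$. Also $b_\kappa(m)/m^k\to1$. Dominated convergence gives $K_m(S/4m)\to e^{\ell(S)}$, so $\ell$ is concave.

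To evaluate $\ell$, round $S$ to a rational matrix and put $G(y)=y^\nu e^{-2y}\det(yI_p+zS)$. By de Bruijn's identity \cite{deB}, the integral in \eqref{eq:kaneko} at $zS$ is the Pfaffian of the matrix
$$
\Big((j-i)\int_0^\infty y^{i+j-1}G(y)\dd y\Big)_{i,j=0}^{2m-1},
$$
with zeros on the diagonal. The entries are polynomials in $z$ with rational coefficients. Hence $K_m(zS)$ can be computed exactly, as a polynomial in $z$, in polynomial time.

By \eqref{eq:zonal}, its coefficient of $z^k$ is a polynomial in $m$ of degree at most $k$. The coefficient of $m^k$ is the term of degree $k$ in ${}_0F_1(\frac12d;S)$, and it is obtained by a $k$th difference over $m=0,\dots,k$. Finally, the term of degree $k$ in $e^{\ell(h'h)}$ is
$$
\frac1{(2k)!}\int\langle h,x\rangle^{2k}\dd\eta\le\frac{(p\|h\|)^{2k}}{(2k)!},
$$
and $e^{\ell}\ge1$. Thus $O(p\|h\|+b)$ terms suffice.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:q}]
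By invariance and continuity, we may take $h=\sum_i\sigma_iE_{ii}$ with distinct $\sigma_i=\sqrt{s_i}>0$. Let $X\sim\mathrm{MF}(h)$. Differentiating $f(h)=\ell(h'h)$ gives $\E X=\sum_i\mu_iE_{ii}$ with $\mu_i=\sigma_iq_i$. Since $f$ is convex and even in $\sigma_i$, we have $q_i\ge0$.

A second differentiation gives, for a matrix $u$ with columns $u_i$,
$$
\Var\langle u,X\rangle=\sum_iq_i|u_i|^2+\nabla^2\ell\,[h'u+u'h,\,h'u+u'h].
$$
By concavity, $\Var X_{ai}\le q_i$ for every $a$. Equality holds for $a>p$, since then $h'E_{ai}=0$. The $i$th column of $X$ has unit length, so
\begin{equation}\label{eq:col}
1-\nu q_i-s_iq_i^2=\sum_{j=1}^p\Var X_{ji}.
\end{equation}

The mean is equivariant under left and right rotations of $h$, and its derivative is the covariance operator. Differentiating along left and right rotations of the $(i,j)$ plane shows that $E_{ij}\mp E_{ji}$ are eigenvectors of this operator, with eigenvalues $(\mu_i\pm\mu_j)/(\sigma_i\pm\sigma_j)$. Therefore, for $i\ne j$,
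$$
\Var X_{ji}=\Var X_{ij}=\frac12\Big(\frac{\mu_i+\mu_j}{\sigma_i+\sigma_j}+\frac{\mu_i-\mu_j}{\sigma_i-\sigma_j}\Big).
$$
The first fraction is a weighted average of $q_i$ and $q_j$, and the second is nonnegative. Hence $\frac12\min(q_i,q_j)\le\Var X_{ji}\le\min(q_i,q_j)$. Inserting these bounds and $0\le\Var X_{ii}\le q_i$ into \eqref{eq:col} proves \eqref{eq:q}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:envelope}]
The set $\{(h,S):S\succeq h'h\}$ is convex and $\ell$ is concave, so $J$ is concave. The choice $S=h'h$ gives the lower bound.

Let $s_1\le\dots\le s_p$. Symmetry and concavity give $q_1\ge\dots\ge q_p$, and \eqref{eq:q} then yields
$$
\nu_iq_i+s_iq_i^2\le1,\qquad\nu_i=\nu+\tfrac12(i-1).
$$
Thus $q_i\le\bar q_i(s_i)$, where $\bar q_i(s)$ is the positive root of $\nu_iq+sq^2=1$.

If $S\succeq h'h$, the ordered eigenvalues of $S$ dominate those of $h'h$. The segment that joins the two ordered vectors stays ordered. Integrating along it, we find
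$$
\ell(S)-\ell(h'h)-\frac{\tr S-|h|^2}{2\omega}\le\frac12\sum_{i=1}^p\int_0^\infty\Big(\bar q_i(s)-\frac1\omega\Big)_+\dd s .
$$
The $i$th integral vanishes if $\nu_i\ge\omega$. Otherwise, using $\log x\ge1-1/x$, it is
$$
\int_{1/\omega}^{1/\nu_i}\frac{1-\nu_iq}{q^2}\dd q=\omega-\nu_i-\nu_i\log\frac\omega{\nu_i}\le\frac{(\omega-\nu_i)^2}\omega .
$$
The right side of the preceding inequality is therefore at most
$$
\frac1{2\omega}\sum_{i=1}^p\Big(r-\frac{i-1}2\Big)_+^2\le\frac{r^2}{2\omega}\min\Big(p,\,1+\frac{2r}3\Big)\le\max(1,\chi).\qedhere
$$
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:MF}]
After a singular value decomposition, $h=\sum_i\sigma_iE_{ii}$. Put $\Sigma=\diag(\sigma_2,\dots,\sigma_p)$ and $v=(X_{21},\dots,X_{p1})'$. Integrating out all other entries shows that the density of $v$ on the unit ball is proportional to
$$
(1-|v|^2)^{(\nu-1)/2}\exp\Big\{\ell_{\nu+1,1}\big(\sigma_1^2(1-|v|^2)\big)+\ell_{d-1,p-1}\big(\Sigma(I-vv')\Sigma\big)\Big\}.
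$$
Both functions $\ell$ are concave and increasing. Hence this density is log-concave, and its exponential factor decreases along rays.

The event $1-|v|^2\le\eps$ is consequently no more likely than under $\eta$, where its probability is at most $\eta(x_{11}^2\le\eps)=O(\sqrt{d\eps})$. On the remaining ball, the Lipschitz constant of the log-density is polynomial in $d$, $\|h\|$ and $1/\eps$. So $v$ can be sampled in polynomial time. This step is omitted when $p=1$.

Given $v$, the other $\nu+1$ entries of the first column have a von Mises-Fisher distribution on a sphere, and their simulation is a one-dimensional problem. Given the first column, the remaining columns have a matrix Fisher distribution on a copy of $V_{d-1,p-1}$, with a parameter of norm at most $\|h\|$. We repeat the procedure $p$ times, each time with accuracy $\delta/p$.
\end{proof}

\section{Proofs for Section~\ref{sec:mc}}

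\begin{proof}[Proof of Proposition~\ref{pr:sample}]
\emph{The bound $\poly\cdot e^{O(\chi)}$.} Put $h(y)=A+(2B)^{1/2}y$, and give $(y,x)$ the density proportional to $\exp(-|y|^2/2+\langle h(y),x\rangle)$. Then $x\sim P_\vartheta$, the conditional law of $x$ is $\mathrm{MF}(h(y))$, and
$$
\Psi(A,B)=(2\pi)^{-dp/2}\int e^{U(y)}\dd y,\qquad U(y)=f(h(y))-\tfrac12|y|^2 .
$$
The law of $y$ is a mixture of normal laws with identity covariance and with means of norm at most $\sqrt{\omega p}$. It may therefore be restricted to a ball of radius $\poly$.

Since $2B\preceq\omega I$, Theorem~\ref{th:envelope} shows that
$$
\bar U(y)=J(h(y))+\frac{|h(y)|^2}{2\omega}-\frac{|y|^2}2
$$
is concave and that $U\le\bar U\le U+1+\chi$. Because $\nabla\ell$ is bounded, $\bar U$ has Lipschitz constant $\poly$ on the ball.

To evaluate $J(h)$, let $\sigma_i$ be the singular values of $h$. As $q_i\le s_i^{-1/2}$, it suffices to maximize the concave function $\ell(\diag s)-\sum_is_i/2\omega$ over the box $\sigma_i^2\le s_i\le\sigma_i^2+\omega^2$. The ellipsoid method does this in polynomial time, by Proposition~\ref{pr:concave}.

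Now sample $y$ from $e^{\bar U}$, accept it with probability $e^{U-\bar U}\ge e^{-1-\chi}$, and apply Proposition~\ref{pr:MF}. To estimate $\Psi$, estimate $\int e^{\bar U}$ and the acceptance probability. It is enough to run every step with an accuracy equal to a fixed power of $\delta e^{-1-\chi}$.

\emph{The bound $\poly^{p^2}$.} We pass from Gaussian moments to uniform ones, in the spirit of \cite{Barvinok,GLLR}. By the first fundamental theorem for $O(d)$,
$$
\int_{O(d)}Q_\vartheta(Oy)^k\dd O=\Phi_k(y'y),\qquad y\in\R^{d\times p},
$$
for a polynomial $\Phi_k$ of degree at most $k$. Thus $\Psi=\sum_k\Phi_k(I_p)/k!$, and $\poly$ terms give the required relative error.

Let $Y\in\R^{d\times p}$ have independent $N(0,\Sigma)$ rows. Then $\E\Phi_k(Y'Y)=\E Q_\vartheta(Y)^k$. The linear map that sends $\Phi$ to the function $\Sigma\mapsto\E\Phi(Y'Y)$ preserves the polynomials of degree at most $k$. It is injective, by uniqueness of Laplace transforms. Hence $\Phi_k$ solves a nonsingular linear system of size at most $(k+1)^{p^2}$.

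With $C=\Sigma\otimes I_d$, the matrix and the right side of this system are read off from the Taylor coefficients of
\begin{align*}
\E e^{\tr(ZY'Y)}&=\det(I-2Z\Sigma)^{-d/2},\\
\E e^{zQ_\vartheta(Y)}&=\det(I-2zCB)^{-1/2}\exp\big\{\tfrac12z^2\langle A,(I-2zCB)^{-1}CA\rangle\big\}.
\end{align*}
These are series in $O(p^2)$ variables, and they are needed to degree $O(k)$. For rational data, the whole calculation is exact and takes time $\poly^{p^2}$. It applies to every symmetric $B$ of norm at most $\poly$.

For sampling, we first draw a noisy copy $y=X+\beta^{-1/2}Z$, as in stochastic localization \cite{AMS}. Here $X\sim P_\vartheta$, $Z$ is standard normal, and $\beta=\poly$ is large. We draw one coordinate at a time. The conditional density of $y_j$ is proportional to
$$
\int\exp\Big\{Q_\vartheta(x)-\frac\beta2\sum_{i\le j}(y_i-x_i)^2\Big\}\dd\eta(x),
$$
which can be computed as above. It is a mixture of $N(\xi,1/\beta)$ densities with $|\xi|\le1$, so it can be sampled using a grid of polynomial size on $[-2,2]$.

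Given $y$, the law of $X$ is $\mathrm{MF}(A+2By+\beta y)$ tilted by $e^{\langle x-y,B(x-y)\rangle}$. The exponent is nonnegative. The Kullback-Leibler divergence of this law from the untilted one is therefore at most $\E[\langle X-y,B(X-y)\rangle\mid y]$, whose mean is at most $\omega dp/2\beta$. By Pinsker's inequality we may ignore the tilt, and finish with Proposition~\ref{pr:MF}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:stein}]
In this proof, $M$ denotes a quantity $(d\omega L)^{O(1)}$ that may grow from line to line, and $\|\cdot\|_2$ is the norm of $L^2(P_{\vartheta'})$. We first show that every polynomial $F$ of degree at most two satisfies
\begin{equation}\label{eq:remez}
\sup_{V_{d,p}}|F|\le M\|F\|_2 .
\end{equation}

Let $R_\phi$ be the rotation through the angle $\phi$ in a fixed plane. For $|\phi|\le4\phi_0$, with a suitable $\phi_0=1/M$, it changes $Q_{\vartheta'}$ by at most one. For these angles, $\|F\circ R_\phi\|_2\le\sqrt e\,\|F\|_2$. Now $F(R_\phi x)$ is a trigonometric polynomial of degree two in $\phi$. Interpolation at $0,\phi_0,\dots,4\phi_0$ gives $\|F\circ R_\phi\|_2\le M\|F\|_2$ for all $\phi$.

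Every $R\in SO(d)$ is a product of rotations $R_i$ in mutually orthogonal planes. With $z_i=R_ix-x$, we have $Rx=x+\sum_iz_i$ and $R_iR_jx=x+z_i+z_j$ for $i\ne j$. Since $F$ is quadratic,
$$
F\circ R=F+\sum_i(F\circ R_i-F)+\sum_{i<j}(F\circ R_iR_j-F\circ R_i-F\circ R_j+F).
$$
Hence $\|F\circ R\|_2\le M\|F\|_2$. Averaging the square over $R$ yields $\|F\|_{L^2(\eta)}\le M\|F\|_2$.

The quadratic functions form a rotation-invariant space of dimension at most $(dp+1)^2$. On the diagonal, its reproducing kernel in $L^2(\eta)$ is constant and equal to the dimension. So $\sup|F|\le(dp+1)\|F\|_{L^2(\eta)}$, which proves \eqref{eq:remez}.

With probability at least $0.99$, we have $\sqrt{D(P_n,P_{\vartheta'})}\le11\tau$. By \eqref{eq:D}, the moments of degree at most four of these two distributions then differ by at most $M\tau$. Invariance of $\eta$ gives $\E_{\vartheta'}(\partial_{ab}F+F\partial_{ab}Q_{\vartheta'})=0$. Consequently, for all $\vartheta\in\Theta$,
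$$
|\mathcal S_n(\vartheta)-\mathcal S(\vartheta)|\le M\tau,\qquad \mathcal S(\vartheta)=\max_{a<b}\max_F\big|\E_{\vartheta'}F\,\partial_{ab}(Q_\vartheta-Q_{\vartheta'})\big|.
$$
Taking $\vartheta=\vartheta'$ proves the first assertion.

The quadratic $F=\partial_{ab}(Q_\vartheta-Q_{\vartheta'})$ has coefficients bounded by $M$, so $\|F\|_2^2\le M\mathcal S(\vartheta)$. Any two frames are joined by at most $d^2$ rotations of coordinate planes. By \eqref{eq:remez}, the oscillation of $Q_\vartheta-Q_{\vartheta'}$ is therefore at most $M\sqrt{\mathcal S(\vartheta)}$. The oscillation bounds the total variation distance, and so $D(P_\vartheta,P_{\vartheta'})\le M\mathcal S(\vartheta)$.
\end{proof}

\section{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{th:reduction}]
From $(G,j)$ we construct a parameter $\vartheta\in\Theta$ and a distribution $P^\circ$ that can be simulated quickly. They will satisfy $P^\circ=P_\vartheta$ in the low case, and $D(P^\circ,P_\vartheta)\ge d^{-2}$ in the high case.

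\emph{Step 1: Reduction to the critical range.} Suppose that $r^2>\omega$. Put
$$
\omega_1=\min(\omega,d),\quad r'=\lfloor\sqrt{\omega_1}\rfloor,\quad \nu'=\max(\nu,\omega_1-r'),\quad p'=d-\nu',\quad \omega'=\nu'+r'.
$$
Then $\min(p,r')\le p'\le p$, $\omega'\le\omega$ and $r'^2\le\omega'\le8r'^2$. So the value of $\chi$ for $(d,p',\omega')$ is at least $\chi_*/16$. We may carry out the construction below for these values and pad all matrices with zero columns, which does not change $f$.

We therefore assume that $r^2\le\omega$ and $\chi\ge C_0N\eps^{-9}/16$. Then $\theta=r/\omega\le1/r\le1/2$, and hence $\omega\le2d$ and $r\le d$.

\emph{Step 2: A quadratic function on the cube.} Let $m=2N$. For $t\in\R^m$, put $\xi_\alpha=(1+t_\alpha)/2$. The indices $\alpha\le N$ are the vertices of $G$, and we call the others \emph{control} indices. Define
$$
a=\frac1N\sum_{\alpha>N}\xi_\alpha,\qquad b=\frac1N\sum_{\alpha\le N}\xi_\alpha,\qquad I=Nb-\sum_{\{\alpha,\alpha'\}\in E(G)}\xi_\alpha\xi_{\alpha'},
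$$
and
$$
H(t)=ja+I-2Nab-(\Delta+1)(|t|^2-m).
$$
Up to a constant, $H(t)=\beta't-\frac12t'Mt$, where $M\succeq0$, and where $\|M\|$ and the entries of $\beta$ are bounded in terms of $\Delta$.

At a point $\sigma\in\{-1,1\}^m$ we have $I\le Nb$. Deleting one endpoint of each occupied edge shows that also $I\le\ind(G)$. Hence
$$
H(\sigma)\le(1-a)\ind(G)+a(j-Nb).
$$
Let $\sigma^\circ$ be the point with $a=1$ and $b=0$, so that $H(\sigma^\circ)=j$. Let $\varrho(\sigma)=N(1-a+b)$ be the Hamming distance from $\sigma^\circ$. Since $1-a+ab\ge\max(1-a,b)$, we obtain
\begin{align}
H(\sigma)&\le j-\tfrac12\zeta\varrho(\sigma)&&\text{in the low case},\label{eq:low}\\
H(\sigma)&\le\ind(G)-\zeta Na&&\text{in the high case}.\label{eq:high}
\end{align}
The value $\ind(G)$ is attained at a point with $a=0$.

\emph{Step 3: The null distribution.} Choose constants $C_1$, $C_2$ and $C_0$ sufficiently large, in this order, and set
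$$
\gamma=\frac2{\zeta\eps},\qquad\lambda=C_1\eps^{-3},\qquad g_0=C_2\eps^{-4},\qquad\rho=\frac\eps{24g_0},\qquad K=\Big\lceil\frac{g_0\omega}{r^2}\Big\rceil .
$$
Then $g=Kr\theta$ lies in $[g_0,2g_0]$. The assumption on $\chi$ gives
\begin{equation}\label{eq:k}
k:=mK\le\rho\min(p,r),\qquad\text{and so}\qquad \rho\theta\ge k/\omega\ge1/d .
\end{equation}

Split $\{1,\dots,k\}$ into $m$ blocks of size $K$, and let $U_\alpha$ be the sum of the $E_{ii}$ over block $\alpha$. Put
$$
h(t)=\sqrt{r\omega}\sum_{\alpha=1}^mt_\alpha U_\alpha+d^2\sum_{i=k+1}^pE_{ii}.
$$
Give $(t,x)$ the density proportional to $\exp\{\langle h(t),x\rangle-\frac12Kr|t|^2+\gamma H(t)\}$, and write $R=KrI_m+\gamma M$. Integration over $t$ shows that $x\sim P_\vartheta$, where
\begin{align*}
2B&=r\omega\sum_{\alpha,\alpha'}(R^{-1})_{\alpha\alpha'}\vecop(U_\alpha)\vecop(U_{\alpha'})',\\
A&=\gamma\sqrt{r\omega}\sum_\alpha(R^{-1}\beta)_\alpha U_\alpha+d^2\sum_{i=k+1}^pE_{ii}.
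\end{align*}
The $U_\alpha$ are orthogonal with $|U_\alpha|^2=K$, and $R\succeq KrI_m$. Thus $0\preceq2B\preceq\omega I$. The coefficients of the $U_\alpha$ in $A$ are $O(\gamma\sqrt{m\omega/r})=O(\gamma\sqrt d)$, which is less than $d^2/2$. So $\vartheta\in\Theta$.

It follows that $P_\vartheta=\int\mathrm{MF}(h(t))\,\pi(\mathrm{d}t)$, where $\pi$ has density proportional to $e^{W+\gamma H}$ and $W(t)=f(h(t))-\frac12Kr|t|^2$.

\emph{Step 4: Comparison with a product measure.} Apply Proposition~\ref{pr:q} to $h(t)$, and let $v_\alpha$ be the common value of $\omega q_i$ on block $\alpha$. Then
$$
\frac{\partial W}{\partial(t_\alpha^2)}=\frac{Kr}2(v_\alpha-1).
$$
The left inequality in \eqref{eq:q} gives $v_\alpha\le1/(1-\theta)\le2$, and $q_i\le d^{-2}$ for $i>k$. Hence \eqref{eq:q} and \eqref{eq:k} yield
$$
0\le1-(1-\theta)v_\alpha-\theta t_\alpha^2v_\alpha^2\le\frac{2k}\omega+\frac p{d^2}\le3\rho\theta .
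$$
Let $\bar v(s)\le2$ be the positive root of $(1-\theta)v+\theta sv^2=1$. The left side has slope at least $1/2$ in $v$. Therefore
\begin{equation}\label{eq:v}
0\le\bar v(t_\alpha^2)-v_\alpha\le6\rho\theta,\qquad \bar v(s)-1=\frac{\theta(1-s)}{1-\theta+\theta s(1+\bar v(s))}.
\end{equation}

Define $w(y)=\frac12Kr\int_1^{y^2}(\bar v(s)-1)\dd s$ and $W_0=W(0)-mw(0)$. By \eqref{eq:v},
\begin{equation}\label{eq:prod}
\Big|W(t)-W_0-\sum_\alpha w(t_\alpha)\Big|\le3g\rho|t|^2\le\tfrac14\eps|t|^2 .
\end{equation}
The denominator in \eqref{eq:v} lies between $1/2$ and $2(1+s)$. Integration gives
$$
-\tfrac12g(y^2-1)^2\le w(y)\le-\tfrac1{12}g(|y|-1)^2 .
$$
Let $\mu$ be the symmetric probability measure proportional to $e^{w(y)}\dd y$. These bounds imply that $\int e^{2\lambda(|y|-1)^2}\dd\mu\le1+O(\lambda/g)\le e^\eps$.

For $t\in\R^m$, let $\sigma$ be its vector of signs, and put $u=|t-\sigma|^2$. Under $\mu^{\otimes m}$, the vector $\sigma$ is uniform and independent of $u$, and
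\begin{equation}\label{eq:mgf}
\E e^{2\lambda u}\le e^{\eps m},\qquad\E e^{-\lambda u}\ge e^{-\eps m}.
\end{equation}
The second bound follows from the first by Jensen's inequality.

The measure $\pi$ is proportional to $\psi\,\mu^{\otimes m}$, where $\log\psi=W-W_0-\sum_\alpha w(t_\alpha)+\gamma H$. We have $|t|^2\le2m+2u$ and $|H(t)-H(\sigma)|=O(\sqrt{mu}+u)$. By \eqref{eq:prod} and the choice of $\lambda$,
\begin{equation}\label{eq:psi}
|\log\psi(t)-\gamma H(\sigma)|\le\eps m+\lambda u .
\end{equation}

\emph{Step 5: Simulation of the data.} Put
$$
\bar\psi(t)=\exp\{\gamma j-\varrho(\sigma)/\eps+\eps m+\lambda u\},\qquad\psi^\circ=\min(\psi,\bar\psi).
$$
Let $\pi^\circ$ be the probability measure proportional to $\psi^\circ\mu^{\otimes m}$, and let $P^\circ=\int\mathrm{MF}(h(t))\,\pi^\circ(\mathrm{d}t)$. In the low case, \eqref{eq:low} and \eqref{eq:psi} give $\psi\le\bar\psi$, so that $P^\circ=P_\vartheta$.

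In both cases, $\psi^\circ=\psi$ on the orthant of $\sigma^\circ$. Thus \eqref{eq:mgf} and \eqref{eq:psi} give
\begin{equation}\label{eq:mass}
\int\psi^\circ\dd\mu^{\otimes m}\ge2^{-m}e^{\gamma j-2\eps m},\qquad
\int\bar\psi\dd\mu^{\otimes m}\le2^{-m}e^{\gamma j+2\eps m}(1+e^{-1/\eps})^m .
\end{equation}
After normalization, $\bar\psi\,\mu^{\otimes m}$ is a product of explicit one-dimensional laws. Draw $t$ from this product and accept it with probability $\psi^\circ/\bar\psi$, which is computable by Proposition~\ref{pr:concave}. An accepted point has law $\pi^\circ$. By \eqref{eq:mass}, the acceptance probability is at least $e^{-5\eps m}$.

Together with Proposition~\ref{pr:MF}, this simulates $P^\circ$ with accuracy $1/(100T)$ in time $(dTe^{\eps N})^{O(1)}$. The procedure is the same in the two cases.

\emph{Step 6: Separation in the high case.} Under $\pi^\circ$, let $Z$ count the control indices with $\sigma_\alpha=-1$. Under $\pi$, let $Z$ count those with $\sigma_\alpha=1$. We claim that, under either measure,
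\begin{equation}\label{eq:Z}
\E\exp(Z/\eps+\lambda u)\le2^me^{4\eps m}\le e^m .
\end{equation}
For $\pi^\circ$, this follows from $Z\le\varrho(\sigma)$, $\psi^\circ\le\bar\psi$, \eqref{eq:mgf} and \eqref{eq:mass}. For $\pi$, the bounds \eqref{eq:high} and \eqref{eq:psi} give
$$
\psi\le\exp\{\gamma\ind(G)-Z/\eps+\eps m+\lambda u\}.
$$
The orthant of a maximizer of $H$ on the cube shows that $\int\psi\dd\mu^{\otimes m}\ge2^{-m}e^{\gamma\ind(G)-2\eps m}$, and \eqref{eq:Z} follows in the same way. By Jensen's inequality, $\E(Z+u)\le2\eps N$ under both measures.

Let $U=\sum_{\alpha>N}U_\alpha$. By Proposition~\ref{pr:q},
$$
\E[\langle U,X\rangle\mid t]=K\sqrt\theta\sum_{\alpha>N}v_\alpha t_\alpha .
$$
From \eqref{eq:v} and $v_\alpha\le2$,
$$
|v_\alpha t_\alpha-\sigma_\alpha|\le4|t_\alpha-\sigma_\alpha|+(t_\alpha-\sigma_\alpha)^2+3\rho .
$$
So $\sum_{\alpha>N}v_\alpha t_\alpha$ differs from $N$ under $\pi^\circ$, and from $-N$ under $\pi$, by at most $2Z+4\sqrt{Nu}+u+3\rho N$. The expectation of this error is less than $N/2$. Hence
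\begin{equation}\label{eq:sep}
\E_{P^\circ}\langle U,X\rangle\ge\tfrac12NK\sqrt\theta,\qquad \E_{P_\vartheta}\langle U,X\rangle\le-\tfrac12NK\sqrt\theta .
\end{equation}
Since $|U|^2=NK$, the first term of \eqref{eq:D} gives
$$
D(P^\circ,P_\vartheta)\ge\frac{NK\theta}{ed}=\frac{Ng}{edr}\ge d^{-2}.
$$

Finally, run the test for $\vartheta$ on data simulated as in Step 5. It reads at most $T$ observations. It therefore accepts in the low case, and rejects in the high case, with probability at least $2/3-1/100$. A majority vote over a constant number of runs solves (IS).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
By Section~\ref{sec:comp}, it suffices to treat (T.1).

(i) Fix $\eps$ so small that the factor $e^{O(\eps N)}$ in Theorem~\ref{th:reduction} is at most $e^{c_0N/2}$. Given $N$, find the least $d$ with $\chi_*(d)\ge C_0N\eps^{-9}$. Minimality and $\chi_*/\log d\to\infty$ imply that $\log d=o(N)$. A polynomial-time test would thus solve (IS) in time $e^{c_0N/2+o(N)}$, contrary to (H).

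If $\chi_*(d+1)=O(\chi_*(d))$, then also $\chi_*(d)=O(N)$. A test with running time $O(e^{c\chi_*})$ then gives the same contradiction for sufficiently small $c$.

(ii) Since $\chi\le\omega^2$ and $p\le d$, we have $\chi_*\ge d^{a/4}$. Apply Theorem~\ref{th:reduction} with $\eps=\min(10^{-4},1/N)$ and with $d$ a sufficiently large polynomial in $N$. A polynomial-time test would place (IS) in BPP, which implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\begin{remark}
\normalfont The same lower bounds hold for sampling from $P_\vartheta$, and for estimating $\Psi(A,B)$, with accuracy $d^{-O(1)}$. For sampling this follows from Section~\ref{sec:simple}. For $\Psi$, note that the first inequality in \eqref{eq:sep} holds in both cases. The sign of the derivative of $\log\Psi(A+zU,B)$ at $z=0$ therefore decides (IS). This derivative has absolute value at least $1/d$, and the second derivative is at most $p^2$, so a finite difference determines the sign.
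\end{remark}

\end{document}
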